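# The critical dimension for admissible estimation of linear combinations of location parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear combination of $k$ location parameters, with nonzero coefficients, is estimated under squared error loss from one observation per parameter. The errors are independent and have a common known density with moments of all orders. For unrestricted parameters and normal errors, the unbiased estimator is admissible for every $k$. We show that no other density in this class has that property. Let $r\ge3$ be the order of the first nonzero cumulant after the variance. For a symmetric density, the estimator is admissible if and only if $k\le r+1$. For odd $r$, it is admissible if and only if $k\le r$, except that contrasts remain admissible at $r=3$, $k=4$. For asymmetric densities with even $r$ we obtain only bounds on the critical dimension. Finally, when the parameters are restricted to be positive, the coefficients are positive, $r$ is even and $k$ is large, the generalized Bayes estimator against the uniform prior is shown to be inadmissible.

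*Keywords and phrases:* admissibility, cumulants, linear combination, nuisance parameters, oscillatory integrals, Stein phenomenon.

## 1. Introduction

Under squared error loss and mild conditions, the best equivariant estimator of one location parameter is admissible (Blyth, 1951; Stein, 1959), while that of a vector of three or more is not (Stein, 1956; Brown, 1966). Between these problems lies the estimation of one linear function of $k$ location parameters. Stein conjectured in 1960 that admissibility holds there for $k\le3$ and fails for $k\ge4$. Portnoy (1975) recorded the conjecture and gave supporting examples. Berger (1976b) proved admissibility for $k\le 3$ under moment conditions, and Berger (1976a) proved inadmissibility for $k\ge4$ under a condition on the third moments; see also Brown (1979). That condition excludes symmetric errors. Some condition is needed, since for normal errors admissibility holds in every dimension.

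Kubokawa (2012) studied linear combinations of positive location parameters with general independent errors. For normal errors he obtained an admissible minimax estimator by reducing the data to two weighted sums, and he left the general family open. His reduction raises a question which comes before any restriction on the parameters. Can the weighted sum of the observations be improved by using the rest of the data, and from which dimension on?

We consider the following model. Let $X_j=\mu_j+\varepsilon_j$, $j=1,\dots,k$, where the $\varepsilon_j$ are independent with a known density $f$ having moments of all orders. Without loss of generality, $f$ has mean zero and variance one. We estimate $\theta=a\cdot\mu$, where $|a|=1$ and every $a_j$ is nonzero, with risk $\mathcal R(\mu,\hat\theta)=E[(\hat\theta-\theta)^2]$. The unbiased estimator
$$\hat\theta^U=a\cdot X$$
is best equivariant and minimax. Let $\kappa_j$ be the cumulants of $f$ and put
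$$r=\min\{j\ge3:\kappa_j\ne0\}.$$
The normal law is determined by its moments, so $r$ is finite unless $f$ is normal.

**Theorem 1.1.** *In this model, let $f$ be non-normal and let $\mu$ range over $\mathbb R^k$.*

*(i) If $f$ is symmetric, $\hat\theta^U$ is admissible if and only if $k\le r+1$.*

*(ii) If $r$ is odd, $\hat\theta^U$ is admissible if and only if $k\le r$, or $r=3$, $k=4$ and $\sum_j a_j=0$.*

*(iii) If $r$ is even and $f$ is asymmetric, $\hat\theta^U$ is admissible for $k\le r$ and inadmissible for $k\ge k_0(r)$, where $k_0(r)$ depends only on $r$. If some odd cumulant is nonzero, it is inadmissible as soon as $r+2$ of the coefficients have the same sign.*

For Laplace, logistic and uniform errors, the sum of five observations is thus admissible for the sum of their means, and the sum of six is not. Among densities with all moments, the sum is admissible for every $k$ exactly when $f$ is normal. This differs from the classical characterization of Kagan, Linnik and Rao (1973), which concerns repeated observations of one parameter.

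The case $k\le3$, and the case $r=3$ with $\sum a_j\eta_j^2$ definite on $a^\perp$, are due to Berger. To our knowledge the other thresholds are new. We do not determine the exact threshold in (iii). For coefficients of one sign and a nonzero odd cumulant, only $k=r+1$ is left undecided.

In Section 2 we express the risk difference through a Fourier multiplier and prove admissibility for $k\le r$. In Section 3 we derive inadmissibility from estimates for this multiplier; the argument is not constructive. Section 4 shows that symmetry gives one more admissible dimension. In Section 5 we give explicit improvements for large $k$ and apply them to Kubokawa's restricted problem. We use stationary phase and van der Corput's lemma (E. M. Stein, 1993, Chapter VIII), and Riesz–Thorin interpolation for mixed norms (Benedek and Panzone, 1961).

## 2. The risk difference and admissibility in low dimensions

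Put $d=r-1$, $n=k-1$ and $V=a^\perp$. Write points as $x=ta+y$ and frequencies as $\xi=\tau a+\eta$, with $y,\eta\in V$, and set
$$\rho(x)=|t|^{1/d}+|y|.$$
The *spectrum* of a function is the support of its Fourier transform, and $D=-i\nabla$. The constants implicit in $\lesssim$ may depend on $f$, $a$ and fixed cutoff functions.

The gain from adding $g(X)$ to $\hat\theta^U$ is
$$\Delta_g(\mu)=\mathcal R(\mu,\hat\theta^U)-\mathcal R(\mu,\hat\theta^U+g)=-2E[(a\cdot\varepsilon)g(\mu+\varepsilon)]-E[g(\mu+\varepsilon)^2].\tag{2.1}$$
If $g$ depends on only some coordinates, the other errors drop out of (2.1). Hence inadmissibility for a partial sum of $\theta$ implies inadmissibility for $\theta$.

Let $\varphi(z)=E[e^{-iz\varepsilon_1}]$. Near the origin define the smooth functions
$$\psi(z)=-\frac{\varphi'(z)}{\varphi(z)}=z+c_*z^d+O(z^{d+1}),\qquad L(\xi)=\sum_ja_j\psi(\xi_j),$$
where $c_*=(-i)^{d-1}\kappa_r/d!$. We say that a function has *small spectrum* if its spectrum lies in a sufficiently small fixed neighborhood of zero. For a Schwartz function $u$ with small spectrum, taking Fourier transforms gives
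$$E[(a\cdot\varepsilon)u(x-\varepsilon)]=-iE[(L(D)u)(x-\varepsilon)].\tag{2.2}$$

Since $L(0)=0$ and $\partial_\tau L(0)=1$, the Malgrange preparation theorem (Hörmander, 1983, Theorem 7.5.5) gives smooth functions $e$ and $\lambda$ near zero with $e(0)=1$ and
$$L(\xi)=e(\xi)\{\tau-\lambda(\eta)\}.\tag{2.3}$$
Setting $\tau=0$ shows that
$$\lambda(\eta)=P(\eta)+O(|\eta|^{d+1}),\qquad P(\eta)=-c_*\sum_ja_j\eta_j^d.$$
The polynomial $P$ is real for even $r$ and purely imaginary for odd $r$. If $f$ is symmetric, $L$ is real and odd, and by the implicit function theorem we take $\lambda$ real and odd.

We use two elementary properties of $P$.

**(P1)** $P$ does not vanish identically on the vectors of $V$ supported by three given coordinates. Indeed, eliminating one coordinate produces nonzero mixed terms.

**(P2)** The Hessian of $P$ at $\eta$ is a multiple of the form $\sum a_j\eta_j^{d-2}z_j^2$ on $V$. For $d\ge3$, its rank is the number of nonzero coordinates of $\eta$ if that number is less than $k$, and is at least $k-2$ otherwise. For $d=2$, its rank is $k-2$ if $\sum a_j=0$ and $k-1$ otherwise.

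The next lemma uses rescaled test functions, as in Mitidieri and Pohozaev (2001).

**Lemma 2.1.** *Suppose that $\Delta_g\ge0$ on $\mathbb R^k$. Put $F(\mu)=-2E[(a\cdot\varepsilon)g(\mu+\varepsilon)]$ and $G(\mu)=E[g(\mu+\varepsilon)]$. Then*
$$G^2\le F\le4,\qquad \int Fu=2i\int G\,L(D)u\tag{2.4}$$
*for every Schwartz function $u$ with small spectrum, and*
$$M(R):=\sup_x\int_{\rho(\mu-x)\le R}F(\mu)\,d\mu\lesssim R^{n-d},\qquad R\ge1.\tag{2.5}$$
*If $F=0$ almost everywhere, then $\Delta_g\equiv0$.*

*Proof.* We have $G^2\le E[g^2]\le F\le2(E[g^2])^{1/2}$. This gives the inequalities in (2.4). It also gives the last assertion, since $F=0$ a.e. forces $g=0$ a.e. The identity in (2.4) follows from (2.2) and Fubini's theorem.

Take a Schwartz function $u_1\ge0$ with small spectrum and $u_1\ge1$ on $\{\rho\le1\}$. Put $u_R(t,y)=u_1(t/R^d,y/R)$. The functions $R^dL(\tau/R^d,\eta/R)$ are bounded with all derivatives on the spectrum of $u_1$. Hence, for every $N$,
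$$|L(D)u_R|\lesssim R^{-d}(1+\rho/R)^{-N}.\tag{2.6}$$
Apply (2.4) to the translates of $u_R$. Cover $\mathbb R^k$ by a lattice of translates of $\{\rho\le R\}$, and use the Cauchy–Schwarz inequality on each. We get $M(R)\lesssim R^{-d}\{R^{n+d}M(R)\}^{1/2}$. Since $M(R)<\infty$, (2.5) follows. □

**Proposition 2.1** (admissibility in low dimensions). *The estimator $\hat\theta^U$ is admissible if $k\le r$, or if $r=3$, $k=4$ and $\sum a_j=0$.*

*Proof.* Suppose that $\Delta_g\ge0$. If $n<d$, then $F=0$ by (2.5). If $n=d$, then $F\in L^1$, so $G\in L^2$. By (2.6), $L(D)u_R$ is bounded in $L^2$ and tends to zero uniformly, hence weakly in $L^2$. Thus $\int Fu_R\to0$, and again $F=0$.

For the contrast, write $\xi=s\mathbf 1+\tau a+\eta'$, where $\mathbf 1=(1,1,1,1)$ and $\eta'$ is orthogonal to $\mathbf1$ and $a$. Then
$$L(\xi)=\psi'(s)\tau+O(\tau^2+|\eta'|^2).$$
Dilate $t$ by $R^2$ and the two variables dual to $\eta'$ by $R$, leaving the direction $\mathbf 1$ unchanged. The rescaled symbol, multiplied by $R^2$, is bounded with all derivatives, and the dilated boxes have volume of order $R^4$. The proof of (2.5) and the argument above therefore apply as for $n=d=2$. □

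For normal errors $L(\xi)=\tau$. The same proof then works with any $d$, and recovers admissibility for all $k$.

## 3. Is the unbiased estimator admissible in higher dimensions?

### 3.1. A sufficient condition for inadmissibility

Write $\|u\|_{b,q}$ for the $L^b(dt)$ norm of $\|u(t,\cdot)\|_{L^q(V)}$. The separation argument below is in the spirit of Stein (1955).

**Lemma 3.1.** *Suppose that, for some $q\ge2$ and $p=2q/(q+1)$,*
$$\|u\|_{\infty,q}\lesssim\|L(D)u\|_{2,p}\tag{3.1}$$
*for all Schwartz functions with small spectrum. Then $\hat\theta^U$ is inadmissible.*

*Proof.* Let $Z$ be independent of $X$ and have a strictly positive Schwartz density $w_0$ with small spectrum. Such a density is obtained by convolving a nonnegative one with a Gaussian. Put
$$w(x)=E[w_0(x-\varepsilon)],\qquad w_1(x)=E[(a\cdot\varepsilon)w_0(x-\varepsilon)].$$
For a finitely supported prior $\pi$, let $u=\pi*w$, $v=\pi*w_1$ and $J(\pi)=\int v^2/u\le1$. By (2.2), $v=-iL(D)u$. Hölder's inequality gives $\|v\|_{2,p}^2\le J(\pi)\|u\|_{\infty,q}$, so (3.1) implies $\|u\|_{\infty,q}\lesssim J(\pi)$. Since $u\ge\pi(\{0\})w$, there is $c_0>0$ such that
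$$J(\pi)\ge c_0\,\pi(\{0\})\quad\text{for all }\pi.\tag{3.2}$$

The gain of the randomized estimator $\hat\theta^U+h(X+Z)$ is
$$\tilde\Delta_h(\mu)=\int\frac{w_1^2}{w}-\int\Big\{h(x+\mu)+\frac{w_1(x)}{w(x)}\Big\}^2w(x)\,dx.$$
It is concave in $h$. Truncating $-v/u$ shows that the supremum of $\int\tilde\Delta_h\,d\pi$ over bounded $h$ is $J(\pi)$.

Let $A\subset\mathbb R^k$ be a finite set containing $0$, and let $\delta>0$. By (3.2) and the minimax theorem, the set
$$\{h\in L^2(w):\ \tilde\Delta_h(\mu)\ge c_0I(\mu=0)-\delta\ \text{ for all }\mu\in A\}$$
is nonempty. It is convex and bounded, and it is closed by Fatou's lemma because $w>0$. These sets are therefore weakly compact and have the finite intersection property. An element $h$ common to all of them satisfies $\tilde\Delta_h\ge0$ everywhere and $\tilde\Delta_h(0)>0$. By Jensen's inequality, $g(x)=E[h(x+Z)]$ does at least as well. □

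### 3.2. Inadmissibility in the case of odd $r$

Let $\beta=\operatorname{Im}\lambda$. Its leading term $\operatorname{Im}P$ is a nonzero multiple of $\sum a_j\eta_j^d$.

**Lemma 3.2.** *Let $r$ be odd and $k\ge r+1$, and exclude the case $r=3$, $k=4$, $\sum a_j=0$. There is $\gamma>1$ such that, for smooth $\chi$ supported close enough to zero,*
$$\sup_y\Big|\int_Ve^{i(y\cdot\eta+s\beta(\eta))}\chi(\eta)\,d\eta\Big|\lesssim(1+|s|)^{-\gamma}.$$

*Proof.* If $d=2$, the Hessian of $\beta$ has rank at least three near zero by (P2). Stationary phase in three variables gives $\gamma=3/2$.

Let $d\ge4$, so that $k\ge6$. As $\sigma\to\infty$, the functions $\beta_\sigma(\eta)=\sigma^d\beta(\eta/\sigma)$ converge smoothly to $\operatorname{Im}P$ on $\{1/2\le|\eta|\le2\}$. We claim that the integrals with $\beta_\sigma$ in place of $\beta$, and with amplitudes supported in this annulus, are $O((1+|s|)^{-1-1/d})$ uniformly for large $\sigma$.

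Near a point with three nonzero coordinates, this follows from (P2). At any other point exactly two coordinates are nonzero, say the first two. Let $\mathbf e_j$ be the coordinate vectors. Integrate along
$$\mathbf e_1/a_1-\mathbf e_3/a_3,\qquad \mathbf e_2/a_2-\mathbf e_3/a_3,\qquad\ell,$$
where $\ell\in V$ is supported by coordinates $4,5,6$ and $P(\ell)\ne0$. In these variables $\operatorname{Im}P$ is the sum of a function of the first two, with nonsingular Hessian, and a polynomial of degree $d$ in the third.

Stationary phase in the first two variables gives a factor $|s|^{-1}$, with remainder $O(s^{-2})$. For large $\sigma$, the $d$th derivative of the critical value in the third variable is bounded away from zero. Van der Corput's lemma gives the further factor $|s|^{-1/d}$, proving the claim.

A dyadic decomposition now bounds the original integral by a multiple of
$$\sum_{\sigma=1,2,4,\dots}\sigma^{-n}(1+|s|/\sigma^d)^{-1-1/d}.$$
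Since $n\ge d+1$, any $\gamma\in(1,1+1/d)$ will do. □

**Proposition 3.1.** *Under the assumptions of Lemma 3.2, $\hat\theta^U$ is inadmissible.*

*Proof.* Let $u$ be a Schwartz function with small spectrum, and put $v=(D_t-\lambda(D_y))u$. By (2.3), $v$ is the convolution of $L(D)u$ with a fixed Schwartz function. Hence $\|v\|_{2,p}\lesssim\|L(D)u\|_{2,p}$.

Take the Fourier transform in $y$. Solve the resulting ordinary differential equation from $t=-\infty$ where $\beta\ge0$, and from $t=+\infty$ where $\beta<0$. This gives
$$u(t)=\int U(t-t')v(t')\,dt'.$$
Here $U(t)$ is a Fourier multiplier whose symbol has modulus at most $\chi e^{-|t||\beta|}$, for a fixed cutoff $\chi\ge0$.

We use the argument of Tomas (1975). By Lemma 3.2 and interpolation with $L^2$, the $L^{q_0'}\to L^{q_0}$ norm of the multiplier $\chi^2e^{is\beta}$ is integrable in $s$ for a sufficiently large finite $q_0$. For $T>0$,
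$$e^{-T|\beta|}=\int e^{is\beta}\frac{T}{\pi(s^2+T^2)}\,ds,$$
and the kernel in this formula is at most $1/T$. Thus $\chi^2e^{-2|t||\beta|}$ has $L^{q_0'}\to L^{q_0}$ norm $O(1/|t|)$. This multiplier is the product of $\chi e^{-|t||\beta|}$ with its adjoint. The same formula gives $\int\chi e^{-|t||\beta|}=O(1/|t|)$. Together with the trivial bounds for $|t|\le1$, we obtain
$$\|U(t)\|_{2\to q_0}\lesssim(1+|t|)^{-1/2},\qquad\|U(t)\|_{1\to\infty}\lesssim(1+|t|)^{-1}.$$
Put $q=q_0+1$ and interpolate with weight $1/q$ on the second bound. Then
$$\|U(t)\|_{p\to q}\lesssim(1+|t|)^{-1/2-1/(2q)}.$$
This is square integrable in $t$, so (3.1) holds. □

### 3.3. Inadmissibility in the case of even $r$

Here we use the fact that $e^{isL(D)}$ is a product of one-dimensional operators. The two bounds in (3.3) below are of the kind developed by Kenig, Ponce and Vega (1991).

**Proposition 3.2.** *Let $r$ be even and $k\ge r+2$. Suppose either that $f$ is symmetric, or that the $a_j$ have one sign and some odd cumulant is nonzero. Then $\hat\theta^U$ is inadmissible.*

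*Proof.* Near zero we have $\operatorname{Re}\psi'\asymp1$ and $|\operatorname{Re}\psi''(z)|\asymp|z|^{d-2}$. The even function $\operatorname{Im}\psi$ either vanishes, or has one sign and is strictly monotone on each side of zero. Replacing $a$ by $-a$ if necessary, we have $a_j\operatorname{Im}\psi\ge0$ for all $j$.

For a Schwartz function $u$ with small spectrum, $e^{isL(D)}u\to0$ pointwise as $s\to\infty$. This follows from the Riemann–Lebesgue lemma if $L$ is real, and from dominated convergence otherwise. Hence
$$u=-i\int_0^\infty e^{isL(D)}L(D)u\,ds.$$

Take a smooth partition $\sum_\sigma\chi(\sigma z)=1$ for small $z\ne0$. Here $\sigma$ runs over large powers of two, and $\chi$ is supported in $\{1/2\le|z|\le2\}$. Let $I_1=[0,2)$ and $I_S=[S,2S)$ for $S=2,4,\dots$. It suffices to sum the $L^2_tL^p_y\to L^\infty_tL^q_y$ norms of the operators $T=T_{S,\sigma_1,\dots,\sigma_k}$ with symbols
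$$m(\xi)=\prod_j\chi(\sigma_j\xi_j)\int_{I_S}e^{isL(\xi)}\,ds.$$
Put $\bar\sigma=(\sigma_1\cdots\sigma_k)^{1/k}$.

The kernel of $T$ is $K(x)=\int_{I_S}\prod_jK_j(s,x_j)\,ds$, where
$$K_j(s,x_j)=\frac1{2\pi}\int e^{i(x_jz+sa_j\psi(z))}\chi(\sigma_jz)\,dz.$$
Uniformly in $x_j$,
$$\sup_{s\in I_S}|K_j|\lesssim\sigma_j^{-1}(\sigma_j^d/S)^{1/2},\qquad\int_0^\infty|K_j|^2\,ds\lesssim\sigma_j^{-1}.\tag{3.3}$$

The first bound is trivial for $S=1$. For $S>1$ it is van der Corput's lemma, since the amplitude $e^{-sa_j\operatorname{Im}\psi}\chi(\sigma_j\cdot)$ has uniformly bounded variation. For the second bound, let $h\in L^2(0,\infty)$. The modulus of $\int h(s)e^{isa_j\psi(z)}ds$ is at most the Hardy–Littlewood maximal function of $\int h(s)e^{is\,\cdot}\,ds$, evaluated at $a_j\operatorname{Re}\psi(z)$. Its $L^2(dz)$ norm near zero is therefore $O(\|h\|_2)$. The Cauchy–Schwarz inequality and duality give the bound.

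If $|t|\ge CS$ with $C$ large, then $|x_j|\gtrsim|t|$ for some $j$. For this $j$, integration by parts gives $|K_j|\lesssim\sigma_j^{-1}(\sigma_j/|t|)^{d/2}$ on $I_S$. This improves the first bound in (3.3) by the factor $(S/|t|)^{d/2}$. Since $(d/2)(1-2/k)\ge1$, Hölder's inequality yields
$$|K(x)|\le\prod_j\Big(\sup_{I_S}|K_j|\Big)^{1-2/k}\Big(\int_0^\infty|K_j|^2ds\Big)^{1/k}\lesssim\frac{\bar\sigma^{-n}(\bar\sigma^d/S)^{(n-1)/2}}{1+|t|/S}.$$
Consequently
$$\|Tv\|_{\infty,\infty}\lesssim S^{1/2}\bar\sigma^{-n}(\bar\sigma^d/S)^{(n-1)/2}\|v\|_{2,1}.\tag{3.4}$$

Next, $|m|\lesssim\min(S,1/|\operatorname{Re}L|)$. The derivatives of $\operatorname{Re}L$ in $\tau$ and in each $\xi_j$ are bounded away from zero. Thus $\sup_\eta\int|m|^2d\tau\lesssim S$. Integrating first in the coordinate with the smallest $\sigma_j$ also gives $\int|m|^2d\xi\lesssim S\bar\sigma^{-n}$. By Plancherel's theorem,
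$$\|Tv\|_{\infty,2}\lesssim S^{1/2}\|v\|_{2,2},\qquad\|Tv\|_{\infty,\infty}\lesssim S^{1/2}\bar\sigma^{-n/2}\|v\|_{2,2}.\tag{3.5}$$

For $q\ge3$, interpolate (3.4) and the two bounds in (3.5) with weights $1/q$, $2/q$ and $1-3/q$. The required norm satisfies
$$\|T\|^{2q}\lesssim S^{\,q-(n-1)}\,\bar\sigma^{\,d(n-1)-n(q-1)}.$$
Since $n\ge d+2\ge5$, we have $n(n-2)>d(n-1)$. Both exponents are therefore negative for $q$ slightly less than $n-1$. The norms are summable, and (3.1) follows. □

## 4. Admissibility at $k=r+1$ in symmetric distributions

In this section $f$ is symmetric and $k=r+1$. Thus $d$ is odd, $P$ is real, and $n=d+1$ is either $4$ or at least $6$.

Now (2.5) allows $F$ to have mass of order $R$ on $\{\rho\le R\}$, so the test functions of Section 2 do not suffice. We construct instead a positive function of size $1/\rho$ from solutions of $(D_t-P(D_y))u=0$. Its frequencies must lie in the open symmetric cone
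$$\Omega=\{\eta\in V:\text{ the Hessian of }P\text{ at }\eta\text{ has rank at least }3\}.$$
We first locate suitable zeros of $P$.

**Lemma 4.1.** *Let $\mathcal S$ be a nonempty family of linear hyperplanes of $V$. There are $H\in\mathcal S$ and $\omega_0\in H\cap\Omega$ with $P(\omega_0)=0$ and $\nabla P(\omega_0)\ne0$, such that the tangent hyperplane $T=\nabla P(\omega_0)^\perp$ differs from $H$ and one of the following holds:*

*(a) the Hessian at $\omega_0$ has rank at least $5$;*

*(b) $n=4$ and the Hessian at $\omega_0$ has rank $4$;*

*(c) $T\notin\mathcal S$.*

*Proof.* Since $P$ is odd, its real zero set in any hyperplane $H=y^\perp$ has dimension at least $n-2$.

Let $n\ge6$. The points at which $\nabla P$ annihilates $H$ satisfy $a_j\omega_j^{d-1}=c_1a_j+c_2y_j$ for some $c_1,c_2$, so they form a set of dimension at most two. The points of $V$ with at most four nonzero coordinates form a set of dimension three. A zero in $H$ outside both sets satisfies (a), by (P2).

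Let $n=4$, and regard $Z=\{P=0\}$ as a projective cubic surface. Its singular points are its points with all $\omega_j^2$ equal. They are real and finite in number, so $Z$ is irreducible. The Hessian determinant on $V$ is a nonzero multiple of
$$Q(\omega)=\sum_ja_j\prod_{l\ne j}\omega_l.$$
Restriction to $\omega_1=0$ and (P1) show that $Q$ does not vanish identically on $Z$. Hence $Z_0=Z\cap\{Q=0\}$ is a curve with finitely many components.

*Every real line in $Z_0$ contains two singular points of $Z$.* To see this, write the coordinates on the line as linear forms $l_1,\dots,l_5$. If one vanished identically, $Q=0$ would force a second to vanish, contrary to (P1). Thus $\sum a_j/l_j=0$, and each $l_j$ is proportional to another. There are therefore two proportionality classes, of sizes two and three. Within a class write $l_j=b_jl$. Then
$$\sum a_jb_j^{-1}=\sum a_jb_j=\sum a_jb_j^3=0$$
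over that class. By Vandermonde's determinant, no value of $b_j^2$ occurs just once, so $b_j^2$ is constant on the class. Hence two points of the line have all $\omega_j^2$ equal, as asserted.

*No such line is a triple plane section.* Otherwise the Hessian at a singular point would vanish on a hyperplane of $V$, although its rank is at least three by (P2).

Suppose now that the lemma fails. Call a component of a plane section *real* if it has infinitely many real points. Every $H\in\mathcal S$ has a real component, and we let $\Gamma$ be any one of them. All but finitely many real points of $\Gamma$ are smooth points of $Z$ and lie in $\Omega$. At these points the tangent plane belongs to $\mathcal S$, and either it equals $H$ or $Q=0$. A tangent plane which is constant along a curve also forces $Q=0$ there. Thus $\Gamma\subset Z_0$.

If $\Gamma$ is not a line, it spans $H$. If it is a line, the residual conic passes through its two singular points. All components of that conic are then real, and one of them differs from $\Gamma$. In either case $H$ is spanned by at most two components of $Z_0$. Hence $\mathcal S$ is finite.

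It follows that the tangent plane is constant along $\Gamma$, say equal to $H'\in\mathcal S$. The section by $H'$ contains $\Gamma$ twice, so it is $2\Gamma+\Gamma'$ with distinct real lines $\Gamma,\Gamma'$. Since $\Gamma'\subset Z_0$, it contains two singular points of $Z$, and these are singular on the section. But $\Gamma\cap\Gamma'$ is the only singular point of the section on $\Gamma'$. This is a contradiction. □

For a real even $b\in C_c^\infty(\Omega)$, put
$$w(t,y)=\int b(\eta)e^{i(y\cdot\eta+tP(\eta))}d\eta,\qquad\Pi(t,y)=\int_0^\infty w(t/\sigma^d,y/\sigma)\frac{d\sigma}{\sigma^2}.\tag{4.1}$$
Stationary phase in three variables gives $|w|\lesssim(1+|t|+|y|)^{-3/2}\lesssim(1+\rho)^{-3/2}$. Thus $\Pi$ is real and continuous off the origin, and $\Pi(R^dt,Ry)=\Pi(t,y)/R$.

**Lemma 4.2.** *The function $b$ can be chosen so that $\Pi>0$ off the origin.*

*Proof. Step 1: duality.* Let $\mathbb S$ be the unit sphere of $V$. Fix $0\le b_0\in C_c^\infty(1,2)$ with $\int b_0(s)s^{n-2}ds=1$. For $0\le\nu\in C_c^\infty(\Omega\cap\mathbb S)$, let $\Pi_\nu$ correspond to
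$$b(\eta)=b_0(|\eta|)\{\nu(\eta/|\eta|)+\nu(-\eta/|\eta|)\}.$$
Restricting (4.1) to $\sigma>1/N$ and using polar coordinates, we find
$$\Pi_\nu(t,y)=\lim_{N\to\infty}\int_{\mathbb S}\int_{\mathbb R}\Theta(s/N)e^{i(s\omega\cdot y+s^dtP(\omega))}\,ds\,\nu(\omega)\,d\omega,\tag{4.2}$$
where $\Theta(s)=\int_{|s|}^\infty b_0(v)v^{n-2}dv$.

The $\Pi_\nu$ form a convex cone of continuous functions on $\mathcal K=\{\rho=1\}$. Suppose that none is strictly positive. By the Hahn–Banach theorem, there is a probability measure $\mathsf m$ on $\mathcal K$ with $\int\Pi_\nu\,d\mathsf m\le0$ for all $\nu$. We construct members $\Pi_\delta$, $0<\delta\le1$, of the cone with the following properties.

(A) They are bounded below on $\operatorname{supp}\mathsf m$, uniformly in $\delta$.

(B) $\liminf_{\delta\to0}\Pi_\delta\ge0$ on $\mathcal K$, with strict inequality on a set of positive $\mathsf m$-measure.

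Fatou's lemma then gives a contradiction.

*Step 2: construction.* Apply Lemma 4.1 to
$$\mathcal S=\{y^\perp:(t,y)\in\operatorname{supp}\mathsf m,\ y\ne0\},$$
and normalize $|\omega_0|=1$. If $\mathcal S$ is empty, take the point supplied by any nonempty family; it satisfies (c) for the empty family.

Near $\omega_0$ choose coordinates $\omega(z,h)$ on $\mathbb S$, with $z\in\mathbb R^{n-2}$, $\omega(0,0)=\omega_0$ and $P(\omega(z,h))=h$. Let $\vartheta_\delta$ be the symmetric stable density with characteristic function $\exp(-\delta|v|^{2/d})$. It is a rescaling of $\vartheta_1$, and $|\vartheta_1^{(j)}(h)|\lesssim(1+|h|)^{-1-j-2/d}$ for each $j$. Define $\Pi_\delta$ by
$$\nu(\omega)\,d\omega=\alpha(z)\zeta(h)\vartheta_\delta(h)\,dz\,dh,$$
where $\alpha,\zeta\ge0$ are smooth cutoffs of small support, equal to one near zero.

Away from zero, $\vartheta_\delta\to0$ with all derivatives. Shrinking the support of $\zeta$ therefore changes $\Pi_\delta$ by a uniformly bounded amount which tends to zero uniformly on $\mathcal K$. We may do so whenever convenient.

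*Step 3: two estimates.* For $v\ne0$, put $A_v(x)=\int e^{i(sx+vs^d)}ds$. By van der Corput's lemma, this integral and its truncations by $\Theta(s/N)$ are $O(|v|^{-1/d})$. The part of $A_1$ with $|s|\asymp2^j$ is $O(2^{-j/2})$, so $A_1$ is globally Hölder continuous of order $1/2$. By scaling,
$$|A_v(x)-A_v(x')|\lesssim|v|^{-3/(2d)}|x-x'|^{1/2}.\tag{4.3}$$

For $t\ne0$, write $x(h)=\omega(z,h)\cdot y$. Then
$$\Pi_\delta(t,y)=\int\alpha(z)\Phi_\delta(z)\,dz,\qquad\Phi_\delta(z)=\int\zeta(h)\vartheta_\delta(h)A_{th}(x(h))\,dh.$$
The stable law was chosen so that
$$\int\vartheta_\delta(h)A_{th}(x)\,dh=\int e^{isx-\delta|t|^{2/d}s^2}ds=:\Gamma_\delta(x)$$
is a positive Gaussian function of mass $2\pi$. We have $x(h)-x(0)=O(h)$ and $d\ge3$. So (4.3) gives our first estimate,
$$\Phi_\delta(z)=\Gamma_\delta(x(0))+O(1),\tag{4.4}$$
uniformly in $z$, $\delta$ and $(t,y)\in\mathcal K$ with $t$ bounded away from zero.

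For the second estimate, suppose that $x(0)$ is bounded away from zero. Shrink $\zeta$ so that $|x(h)-d\,h\,x'(h)|$ is bounded below on its support. Then
$$\Phi_\delta(z)=O(1)\text{ uniformly in }t\text{ and }\delta,\qquad\Phi_\delta(z)\to0\text{ as }\delta\to0.\tag{4.5}$$
To prove this, note that the vector field $s\partial_s-d\,h\,\partial_h$ annihilates $ths^d$. It maps the phase in (4.2) to $s\{x(h)-d\,h\,x'(h)\}$. The $L^1$ norms of $(h\partial_h)^j\vartheta_\delta$ do not depend on $\delta$. Two integrations by parts therefore show that, for $s_0\ge1$, the part of $\Phi_\delta$ carrying the factor $1-\Theta(s/s_0)$ is $O(1/s_0)$ uniformly. The remaining part is $O(s_0)$. As $\delta\to0$ it converges to $\int\Theta(s/s_0)e^{isx(0)}ds$, which tends to zero as $s_0\to\infty$. This proves (4.5). For fixed $t\neq0$, the limit in (4.5) is unaffected by shrinking $\zeta$.

*Step 4: proof of (B).* Fix $(t,y)\in\mathcal K$ with $t\ne0$. By (4.4) and (4.5), $\Phi_\delta-\Gamma_\delta(x(0))/2$ is bounded below. It tends to zero where $x(0)\ne0$, and to infinity where $x(0)=0$. Fatou's lemma gives
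$$\Pi_\delta(t,y)\ge\tfrac12\int\alpha(z)\Gamma_\delta(\omega(z,0)\cdot y)\,dz-o(1).$$
For $t=0$, (4.2) shows that $\Pi_\delta(0,y)$ is $2\pi$ times the density at zero of $\omega\cdot y$ under $\nu$.

In both cases the lower limit is nonnegative. It is positive if $z\mapsto\omega(z,0)\cdot y$ has a regular zero at which $\alpha>0$. Since $\omega_0\in H$ and $T\ne H$, this happens in a neighborhood of a point of $\operatorname{supp}\mathsf m$ whenever $\mathcal S$ is nonempty. If $\mathcal S$ is empty, $\mathsf m$ is carried by $\{y=0\}$, where $\Pi_\delta\to\infty$.

*Step 5: proof of (A).* By (4.4), compactness and $\Pi_\delta(0,\cdot)\ge0$, it suffices to treat $t\ne0$ near a point $(0,y_0)\in\operatorname{supp}\mathsf m$.

Suppose that $z\mapsto\omega(z,0)\cdot y_0$ has a critical zero in $\operatorname{supp}\alpha$. Then $y_0^\perp$ is the tangent hyperplane at that point. In case (c) this cannot happen when $\operatorname{supp}\alpha$ is small, because $\operatorname{supp}\mathsf m$ is closed. In the other cases, differentiating $P(\omega(z,0))=0$ twice identifies the Hessian in $z$ with a nonzero multiple of the Hessian of $P$ on the tangent hyperplane, modulo $\omega$. By Euler's identity, its rank is two less than the rank of the full Hessian. For small $\operatorname{supp}\alpha$, it therefore has rank at least three in case (a), and is nonsingular of order two in case (b).

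Split $\alpha$ into finitely many nonnegative pieces $\alpha_l$ of sufficiently small support, and shrink $\zeta$. Pieces on which $\omega\cdot y_0$ stays away from zero contribute $O(1)$, by (4.5). For the others put
$$I(s)=\int\alpha_l(z)e^{is\omega(z,h)\cdot y}dz.$$
Near a regular zero, or a critical zero in case (a), we have $I(s)=O((1+|s|)^{-3/2})$ uniformly in $h$ and $y$. These pieces also contribute $O(1)$ to (4.2).

Near a critical zero in case (b), we have $d=3$, and stationary phase gives
$$I(s)=Bs^{-1}e^{i(cs+j\pi/2)}+O(s^{-2}),\qquad s\ge1.$$
Here $B=B(h,y)\ge0$ is bounded, $c=c(h,y)$ is real, and $j\in\{0,\pm1\}$. Since $I(-s)=\overline{I(s)}$, it remains to bound
$$\int_1^\infty\Theta(s/N)\cos(cs+vs^3+j\pi/2)\frac{ds}s$$
from below, uniformly in $c$, $v$ and $N$.

Put $s_*=\max\{1,(|c|+|v|^{1/3})^{-1}\}$. On $[1,s_*]$ we may replace the cosine by $\cos(j\pi/2)\ge0$ with total error $O(1)$. By van der Corput's estimate for cubic phases, the interval $[2^ls_*,2^{l+1}s_*]$ contributes $O(2^{-l/3})$. This proves (A) and the lemma. □

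We now test $F$ against these solutions. The estimate (4.9) below is a radiation estimate of the type studied by Agmon and Hörmander (1976).

**Proposition 4.1** (admissibility in the critical dimension). *If $f$ is symmetric and $k=r+1$, then $\hat\theta^U$ is admissible.*

*Proof.* Take $b$ from Lemma 4.2 and a large $\sigma_0$. For $\sigma\ge\sigma_0$, define $w_\sigma$ as in (4.1) with $\sigma^d\lambda(\eta/\sigma)$ in place of $P(\eta)$. For $\sigma<\sigma_0$, put $w_\sigma=w$. Let
$$W_\sigma(t,y)=\sigma^{-1}w_\sigma(t/\sigma^d,y/\sigma),\qquad\Psi_\Lambda=\int_0^\Lambda W_\sigma\frac{d\sigma}\sigma.$$
We have $|w_\sigma|\lesssim(1+\rho)^{-3/2}$ uniformly, and $w_\sigma\to w$ locally uniformly as $\sigma\to\infty$. Hence $\sup(1+\rho)^{5/4}|w_\sigma-w|\to0$. For $\sigma_0$ large enough, Lemma 4.2 therefore gives $\Psi_\infty\gtrsim1/\rho$. Also $|\Psi_\infty-\Psi_\Lambda|\lesssim1/\Lambda$. Thus, for some $c_1>0$,
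$$\Psi_\Lambda\gtrsim1/\rho\ \text{ on }\{\rho\le c_1\Lambda\},\qquad|\Psi_\Lambda|\lesssim\Lambda^{1/2}\rho^{-3/2}\ \text{ everywhere}.\tag{4.6}$$

Suppose that $\Delta_g\ge0$, and let $F,G$ be as in Lemma 2.1. Convolve both in $y$ with a Schwartz probability density whose spectrum is so close to zero that it misses the $y$-spectra of all $W_\sigma$ with $\sigma<\sigma_0$. This preserves (2.4), by Jensen's inequality, and also (2.5). It suffices to prove that the new $F$ vanishes.

Define
$$\gamma(\sigma)=\int FW_\sigma,\qquad m(R)=\frac1R\int\frac{F}{(1+\rho/R)^2}.$$
Since $M(R)\lesssim R$, the first integral converges absolutely, and $m$ is bounded on $[1,\infty)$. Moreover $\gamma(\sigma)=0$ for $\sigma<\sigma_0$. Integrating (4.6) against $F$ gives
$$\int_{\rho\le c_1\Lambda}\frac F\rho\ \lesssim\ \Big|\int_{\sigma_0}^\Lambda\gamma(\sigma)\frac{d\sigma}\sigma\Big|+\Lambda^{1/2}\int_{\rho>c_1\Lambda}\frac F{\rho^{3/2}}.\tag{4.7}$$
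The last term is bounded as $\Lambda\to\infty$, by (2.5).

To estimate $\gamma$, let $h$ be bounded with compact support in $[\sigma_0,\infty)$. Put $\|h\|^2=\int|h|^2d\sigma/\sigma$ and
$$B(\eta)=\int h(\sigma)\sigma^{n-1}b(\sigma\eta)\frac{d\sigma}\sigma.$$
Only $\sigma\asymp1/|\eta|$ contributes to this integral. Since $n=d+1$, the Cauchy–Schwarz inequality gives
$$\int|B(\eta)|^2|\eta|^{d-1}d\eta\lesssim\|h\|^2.\tag{4.8}$$

Fix a Schwartz function $\chi$ on $\mathbb R$ with compact spectrum and $\chi(0)=1$. Set
$$u_R(t,y)=\int B(\eta)\,\chi(t|\eta|^{d-1}/R)\,e^{i(y\cdot\eta+t\lambda(\eta))}d\eta.$$
This is a Schwartz function with small spectrum. Its amplitude is bounded in $C^\infty$, uniformly in $t$ and $R$, so $|u_R|\le C_h(1+\rho)^{-3/2}$. Dominated convergence gives
$$\int Fu_R\to\int h\gamma\,\frac{d\sigma}\sigma\qquad(R\to\infty).$$

The function $v_R=(D_t-\lambda(D_y))u_R$ has the same form as $u_R$, with amplitude
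$$-iR^{-1}|\eta|^{d-1}B(\eta)\chi'(t|\eta|^{d-1}/R).$$
Plancherel's theorem in $y$ and (4.8) give $\|v_R\|_2^2\lesssim\|h\|^2/R$.

Multiplication by $y/R$ corresponds to applying $R^{-1}\nabla_\eta$. When this derivative falls on $e^{it\lambda}$, it produces a factor $O(|t||\eta|^{d-1}/R)$, which the decay of $\chi'$ absorbs. The other terms have squared norm $O_h(R^{-3})$. Also $\|tv_R/R^d\|_2^2=O_h(R^{1-2d})$. Since $1+\rho/R\lesssim1+|y|/R+|t|/R^d$, we obtain
$$\|(1+\rho/R)v_R\|_2^2\le\{C\|h\|^2+o(1)\}/R,$$
with $C$ independent of $h$. The same bound holds for $L(D)u_R$, which by (2.3) is the convolution of $v_R$ with a fixed Schwartz function.

Now (2.4) gives $|\int Fu_R|^2\lesssim m(R)\{\|h\|^2+o(1)\}$. Letting $R\to\infty$ and then varying $h$, we conclude that
$$\int_{\sigma_0}^\infty\gamma(\sigma)^2\frac{d\sigma}\sigma\lesssim\liminf_{R\to\infty}m(R).\tag{4.9}$$

We use (4.9) twice. First, its right side is finite, so (4.7) gives $\int_{\rho\le\Lambda}F/\rho=O(\sqrt{\log\Lambda})$. Hence
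$$\int_1^\Lambda m(R)\frac{dR}R\le\int F\min\Big(\frac1\rho,\frac\Lambda{\rho^2}\Big)=O(\sqrt{\log\Lambda}),$$
and so $\liminf m(R)=0$.

Second, (4.9) now shows that $\gamma=0$ almost everywhere. By (4.7), $F/\rho$ is integrable. The last term of (4.7) is at most a multiple of $\int_{\rho>c_1\Lambda}F/\rho$, and therefore tends to zero. Thus $F=0$. □

## 5. A relation to the estimation of restricted location parameters

For large $k$ there is an improvement in closed form. When $r$ is even, it can be chosen to have one sign, which makes it useful in the restricted problem.

By (P1), we can choose $m\ge\lfloor k/6\rfloor$ vectors $\ell_1,\dots,\ell_m\in V$, supported by disjoint triples of coordinates, such that
$$\frac{\kappa_r}{d!}\sum_la_l\ell_{jl}^{\,d}=s,\qquad j=1,\dots,m,$$
with a common $s\in\{-1,1\}$. For even $r$ we take $s=1$, changing the signs of the $\ell_j$ as needed. For $B\ge1$, put $z_j=\ell_j\cdot x$, $\langle z\rangle=(B^2+|z|^2)^{1/2}$ and
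$$H(x)=\begin{cases}\langle z\rangle^{-d}+\langle z\rangle^{-2d}\sum_jz_j^d,&r\text{ even},\\(-1)^{d/2}\langle z\rangle^{-d},&r\text{ odd}.\end{cases}$$
Note that $H>0$ when $r$ is even.

**Proposition 5.1** (an explicit improvement). *There is $k_0(r)$ with the following property. If $k\ge k_0(r)$, $B$ is sufficiently large and $c>0$ is sufficiently small, then $\hat\theta^U-csH(X)$ has strictly smaller risk than $\hat\theta^U$ at every $\mu\in\mathbb R^k$. The choices of $B$ and $c$ may depend on $f$ and $a$.*

*Proof.* Write $\partial_j=\partial/\partial z_j$. In the expansion of $\partial_j^dH$, the only term without a factor $z_j$ is $C_d\langle z\rangle^{-2d}$, with $C_d>0$. For even $r$ it comes from differentiating $z_j^d$ exactly $d$ times. The other terms are $O(|z_j|\langle z\rangle^{-2d-1})$, with constants depending only on $d$. Hence
$$\sum_j\partial_j^dH=\{C_dm+O(\sqrt m)\}\langle z\rangle^{-2d}\ge\langle z\rangle^{-2d}$$
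once $m$ exceeds a bound depending only on $d$.

Expand $H(\mu+\varepsilon)$ to order $d$ in $\varepsilon$. The moments of $\varepsilon$ up to total order $r$ agree with those of a standard normal vector, except that $E[\varepsilon_l^r]$ exceeds the normal value by $\kappa_r$. For a normal vector, $a\cdot\varepsilon$ is independent of the $\ell_j\cdot\varepsilon$. Therefore
$$E[(a\cdot\varepsilon)H(\mu+\varepsilon)]=s\sum_j\partial_j^dH(\mu)+O(\langle z\rangle^{-2d-1}),\qquad E[H(\mu+\varepsilon)^2]=O(\langle z\rangle^{-2d}),$$
where $z$ is evaluated at $\mu$. These bounds are uniform in $\mu$ and $B$, because a displacement of length at most $|\varepsilon|$ changes $\langle z\rangle^{-1}$ by a factor $O(1+|\varepsilon|)$. By (2.1),
$$\Delta_{-csH}(\mu)\ge c\{2-O(1/B)-O(c)\}\langle z\rangle^{-2d}>0.\qquad\square$$

This completes the proof of Theorem 1.1. Part (i) follows from Propositions 2.1, 3.2 and 4.1, and part (ii) from Propositions 2.1 and 3.1. Part (iii) follows from Propositions 2.1, 3.2 and 5.1, with the remark on partial sums after (2.1).

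**Proposition 5.2** (restricted parameters). *Let $r$ be even and $k\ge k_0(r)$, and restrict the parameters by $\mu_j>0$ for all $j$. Every estimator which satisfies $\hat\theta\ge\hat\theta^U$ almost surely, for each such $\mu$, is inadmissible.*

*Proof.* Let $g=-cH<0$ be as in Proposition 5.1. Wherever $\hat\theta$ has finite risk,
$$\mathcal R(\mu,\hat\theta)-\mathcal R(\mu,\hat\theta+g)=\Delta_g(\mu)-2E[(\hat\theta-\hat\theta^U)g]>0.$$
If its risk is infinite everywhere, $\hat\theta^U$ dominates it. □

Suppose that all $a_j$ are positive. The generalized Bayes estimator against the uniform prior on the positive orthant is
$$\sum_ja_j\{X_j-\phi(X_j)\},\qquad\phi(x)=E[\varepsilon_1\mid\varepsilon_1<x]\le0,$$
so Proposition 5.2 applies to it. It also applies to the estimator of Katz (1961) and Farrell (1964) computed from the weighted sum alone,
$$\hat\theta^U-\phi_a(\hat\theta^U),\qquad\phi_a(x)=E[a\cdot\varepsilon\mid a\cdot\varepsilon<x]\le0.$$
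For normal errors, this is the admissible minimax estimator of Kubokawa (2012, Proposition 4.1) with positive coefficients. For every symmetric non-normal density with all moments, and $k\ge k_0(r)$, it is inadmissible. In that setting an admissible estimator must sometimes correct the unbiased estimator downward, although all the prior information consists of lower bounds.
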